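# The number of projections needed to approximate a common solution of variational inequality and fixed point problems in real Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants and in the dimension-free oracle model, how many projections onto the feasible set are needed to approximate a common solution of a Lipschitz pseudomonotone variational inequality and a fixed point problem for a demimetric mapping. Normalize the cost operator $F$ and the mapping $S$, and suppose that $I-F$ and $S$ are $\sqrt{1+\theta^2}$-Lipschitz, where $\theta=\infty$ is allowed. If a common solution lies within distance $R$ of the starting point, then the optimal number of projections for making both residuals at most $\varepsilon\le R/8$ has order
$$R/\varepsilon+\min\{\theta,1\}R^2/\varepsilon^2 .$$
The upper bound is attained by an explicit viscosity algorithm which does not know $\theta$ or $R$ and uses $O(R^2/\varepsilon^2)$ operator evaluations. It converges strongly if $I-S$ is demiclosed and $F$ is monotone or sequentially weakly continuous. The lower bound holds in $\ell^2$ for all randomized algorithms, whatever their finite evaluation budget. Order $R^2/\varepsilon^2$ is needed even when $F$ is a fixed skew isometry, $S$ is the projection onto a fixed hyperplane, and only a polyhedral feasible set is unknown.

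**Mathematics Subject Classification (2010):** 47H09, 47J25, 65K15, 90C60.

**Keywords:** Variational inequality, fixed point, demimetric mapping, projection complexity, lower bound, strong convergence, Hilbert space.

## 1. Introduction

Let $K$ be a nonempty, closed and convex set in a real Hilbert space $H$, and let $F:H\to H$. The Variational Inequality Problem (VIP) asks for $x^*\in K$ with
$$\langle Fx^*,x-x^*\rangle\ge0,\quad\forall\,x\in K.\tag{1.1}$$
Its solution set is written $VIP(K,F)$. Iterative methods usually reach $K$ through the metric projection $P_K$. Each projection is an optimization problem in its own right, and many methods are designed to use few of them.

The extragradient method of Korpelevich [8] projects twice in each iteration:
$$y_k=P_K(x_k-\lambda Fx_k),\qquad x_{k+1}=P_K(x_k-\lambda Fy_k).$$
Tseng [24] replaced the second projection by an explicit correction. The subgradient extragradient method of Censor, Gibali and Reich [5] replaces it by a projection onto a half-space.

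The same economy has been sought when the solution must also be fixed by a mapping $S:H\to H$, that is, for the problem
$$\text{find }x^*\in\Gamma:=VIP(K,F)\cap Fix(S).\tag{1.2}$$
For inverse strongly monotone $F$ and nonexpansive $S$, Takahashi and Toyoda [21] used the iteration
$$x_{k+1}=\alpha_kx_k+(1-\alpha_k)SP_K(x_k-\lambda_kFx_k).$$
Nadezhkina and Takahashi [15] treated monotone Lipschitz operators with two projections per iteration. Kraikaew and Saejung [9] and Thong and Hieu [23] obtained strong convergence with one projection, for quasi-nonexpansive and demicontractive $S$ respectively. Oyewole, Mebawondu and Mewomo [17], whose paper is our starting point, proposed an inertial viscosity method with one projection for pseudomonotone $F$ and demimetric $S$.

All these methods still project onto $K$ in every iteration. We ask whether this is necessary. Accuracy is measured by the residual
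$$r(x)=\|x-P_K(x-Fx)\|+\|x-Sx\|,\tag{1.3}$$
whose first term is the stopping quantity in the experiments of [17]. Let $R$ bound the distance from the starting point to $\Gamma$. With suitable parameters, the usual Fejér estimate gives $r\le\varepsilon$ after $O(R^2/\varepsilon^2)$ iterations, and hence after as many projections.

The answer depends on one number. After the normalization of Remark 2.1, define the *defect* of $(F,S)$ as the least $\theta\in[0,\infty]$ for which both $I-F$ and $S$ are $\sqrt{1+\theta^2}$-Lipschitz. The setting of [21] has defect zero, while that of [17] allows every defect. We prove that, in $\ell^2$ and for $\varepsilon\le R/8$, the optimal worst-case number of projections for problems of defect at most $\theta$ has order
$$\frac R\varepsilon+\min\{\theta,1\}\frac{R^2}{\varepsilon^2}.\tag{1.4}$$
The main points are the following.

(i) In the setting of Takahashi and Toyoda, $O(R/\varepsilon)$ projections suffice. The number of evaluations of $F$ and $S$ remains $O(R^2/\varepsilon^2)$.

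(ii) The saving is lost when $F$ is only monotone. Order $R^2/\varepsilon^2$ is needed for one fixed linear operator $F$ and one fixed orthogonal projection $S$, both completely known to the algorithm.

(iii) The saving is also lost when $S$ is only quasi-nonexpansive and is accessed by evaluations. This happens with $F=0$ and Lipschitz $S$, however large the evaluation budget. By (ii) or (iii), the projection count of a method with one projection per iteration cannot be improved in order on the class of [17].

(iv) A single self adaptive algorithm attains (1.4) for every $\theta$. Under the additional condition (C4) below, it converges strongly to the viscosity solution of (1.2).

We now describe the closest earlier work. For one nonexpansive mapping, the optimal residual after $N$ evaluations has order $R/N$ [12, 18]. Mappings with Lipschitz constant above one are studied in [4, 6]. Separate counts for different oracles are the subject of sliding methods [10, 27], and projections are counted in [22] for nonsmooth convex minimization.

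For strongly monotone and inverse strongly monotone operators, a square-root saving of backward steps follows from Giselsson's analysis of Douglas–Rachford splitting [7]. It is also achieved by the randomized ProxSkip method [13, 29] and, for gradients, by inexact primal-dual steps [19]. Up to logarithmic factors, (i) can be derived from [7] by regularization. Our inner iteration is an explicit relative of these methods. We combine it with accumulated regularization [1, 11], the relative error step of Solodov and Svaiter [20], and the viscosity step of Moudafi [14].

Our lower bounds use chains of hidden coordinates with a small slack, an idea taken from [2, 26]. In lower bounds for bilinear problems such as [16], the operator is hidden and the order is $1/\varepsilon$. In (ii) the operator is public and only $K$ is hidden. To our knowledge, the bounds (ii) and (iii) and the formula (1.4) are new.

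Section 2 collects definitions and auxiliary facts. Section 3 presents the algorithm, its analysis and the complexity theorem. Applications are given in Section 4. Section 5 constructs the examples which prove the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Strong and weak convergence are denoted by $\to$ and $\rightharpoonup$. For $y\in K$, let
$$N_K(y)=\{\nu\in H:\langle\nu,x-y\rangle\le0,\ \forall\,x\in K\}.$$
Then $y=P_Ku$ if and only if $u-y\in N_K(y)$. Both $P_K$ and $2P_K-I$ are nonexpansive. We refer to [3] for these and other standard facts.

An operator $F:H\to H$ is called

(i) *pseudomonotone*, if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$;

(ii) *$\beta$-inverse strongly monotone*, if $\langle Fx-Fy,x-y\rangle\ge\beta\|Fx-Fy\|^2$ for all $x,y$. Equivalently, $I-2\beta F$ is nonexpansive.

A mapping $S:H\to H$ with $Fix(S)\neq\emptyset$ is called

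(iii) *$\eta$-demimetric*, where $\eta<1$, if $2\langle x-Sx,x-p\rangle\ge(1-\eta)\|x-Sx\|^2$ for all $x\in H$ and $p\in Fix(S)$;

(iv) *quasi-nonexpansive*, if it is $0$-demimetric, that is, $\|Sx-p\|\le\|x-p\|$ for all such $x$ and $p$.

We say that $I-S$ is *demiclosed* if $x_k\rightharpoonup x$ and $x_k-Sx_k\to0$ imply $x=Sx$.

**Remark 2.1.** Multiplying $F$ by a positive number does not change $VIP(K,F)$. So we may assume that a Lipschitz operator is $3$-Lipschitz, and that $I-F$ is nonexpansive when $F$ is inverse strongly monotone. If $S$ is $\eta$-demimetric, then $I-(1-\eta)(I-S)$ is quasi-nonexpansive and has the same fixed points. It is nonexpansive when $S$ is an $\eta$-strict pseudocontraction. The residual and the defect always refer to the normalized pair.

Fixed point sets of quasi-nonexpansive mappings are closed and convex. For continuous pseudomonotone $F$, Minty's lemma says that $p\in K$ solves (1.1) exactly when
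$$\langle Fy,y-p\rangle\ge0,\quad\forall\,y\in K.\tag{2.1}$$
In particular, $\Gamma$ is closed and convex. The next fact is also standard (compare [25] and [17, Lemma 3.4]).

**Lemma 2.2.** *Let $F:H\to H$ be continuous and pseudomonotone. Assume that $F$ is monotone or sequentially weakly continuous on $K$. If $y_k\in K$, $\nu_k\in N_K(y_k)$, $y_k\rightharpoonup\bar y$ and $Fy_k+\nu_k\to0$, then $\bar y\in VIP(K,F)$.*

*Proof.* We have $\bar y\in K$, and $\liminf\langle Fy_k,v-y_k\rangle\ge0$ for each $v\in K$. In the monotone case this gives $\langle Fv,v-\bar y\rangle\ge0$, and (2.1) applies.

In the other case put $e=F\bar y$. We may suppose that $e\ne0$. For $t>0$ and large $k$ we have $\langle Fy_k,v+te-y_k\rangle>0$, hence $\langle F(v+te),v+te-y_k\rangle\ge0$. Let $k\to\infty$, then let $t\to0$, and use (2.1). $\square$

**Lemma 2.3.** [28] *Let $d_k\ge0$ and $d_{k+1}\le(1-\gamma_k)d_k+\gamma_kb_k$, where $\gamma_k\in[0,1]$, $\sum\gamma_k=\infty$ and $\limsup b_k\le0$. Then $d_k\to0$.*

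**Lemma 2.4.** *Let $I-B$ be nonexpansive, $a\in H$, $m\ge1$ and $B'x=Bx+(x-a)/m^2$. Let $\bar x\in VIP(K,B)$, $x'\in VIP(K,B')$ and $D=\|a-\bar x\|$. Then*
$$\|x'-a\|\le D,\qquad\|x'-\bar x\|\le D,\qquad\|x'-\bar x\|+m\|B'x'-B\bar x\|\le2D.$$

*Proof.* Adding the two variational inequalities gives $\langle B'x'-B\bar x,x'-\bar x\rangle\le0$. Since $B$ is $\frac12$-inverse strongly monotone,
$$m^2\|Bx'-B\bar x\|^2\le2\langle a-x',x'-\bar x\rangle=D^2-\|x'-a\|^2-\|x'-\bar x\|^2 .$$
The first two bounds follow. The left side of the third is at most
$$\|x'-\bar x\|+m\|Bx'-B\bar x\|+\|x'-a\|\le\sqrt3D.\qquad\square$$

## 3. Main result

We work under the following conditions.

**Assumption 3.1.**

(C1) *$K\subset H$ is nonempty, closed and convex.*

(C2) *$F:H\to H$ is pseudomonotone and $3$-Lipschitz.*

(C3) *$S:H\to H$ is quasi-nonexpansive and $\Gamma\ne\emptyset$.*

For strong convergence, and only for that purpose, we add

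(C4) *$I-S$ is demiclosed, and $F$ is monotone or sequentially weakly continuous on $K$.*

Our basic operation uses $m$ evaluations and a single projection. Given an operator $B$ and an integer $m\ge2$, put $V=I-B$. A *sweep* sends $(z,u)\in H\times H$ to $(z_m,u^+)$, where
$$z_0=z,\qquad z_i=\frac{mVz_{i-1}+u}{m+1}\quad(1\le i\le m),\qquad u^+=(2P_K-I)\Big(\frac2m\sum_{i=1}^mz_i-u\Big).\tag{3.1}$$
A *$(B,m)$-stage* updates a pair $(z,h)$ as follows. Set $u=z+mh$, apply $96m$ sweeps to $(z,u)$, and then set $h=(u-z)/m$.

**Algorithm 3.2.** *Inner procedure*

**Initialization:** Given $T:H\to H$, $a\in H$ and a power of two $M\ge2$, set $(z,h)=(a,Ta)$.

Step 1: For $m=2,4,\dots,M$, define $Bx=Tx+(x-a)/m^2$ and perform a $(B,m)$-stage.

Step 2: For $m=M/2,M/4,\dots,2$, add the term $(x-z)/m^2$ to the current operator $Bx$, with $z$ frozen at its current value, and perform a $(B,m)$-stage. This step is empty if $M=2$.

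Step 3: Return $y=P_K(z-Bz)$ and $\nu=z-Bz-y\in N_K(y)$.

Summing geometric series shows that Algorithm 3.2 uses at most $300M$ projections and $200M^2$ evaluations of $T$. For problem (1.2), put
$$G=\tfrac18(F+I-S).$$

**Algorithm 3.3.** *Self adaptive viscosity algorithm*

**Initialization:** Choose $x_1\in H$ and a $\kappa$-contraction $f:H\to H$, where $0\le\kappa<1$. Set $m=1$ and $k=1$.

**Iterative steps:**

Step 1: If $m=1$, compute
$$y=P_K(x_k-\tfrac18Fx_k),\qquad\nu=x_k-\tfrac18Fx_k-y.$$
If $m\ge2$, obtain $(y,\nu)$ from Algorithm 3.2 with $Tx=Gx+(x-x_k)/m^2$, $a=x_k$ and $M=8m$.

Step 2: Compute
$$z=x_k-m^2(Gy+\nu),\qquad\Delta=\tfrac12\|x_k-y\|^2+\tfrac{m^2}{16}\|y-Sy\|^2 .$$
If $\|y-z\|^2>\Delta$, *reject* this trial, halve $m$ and return to Step 1. Otherwise *accept* it, and denote the current values by $m_k,y_k,\nu_k,z_k,\Delta_k$.

Step 3: Put $\Lambda_k=\sum_{i\le k}m_i^2$ and $\alpha_k=\min\{1/(k+1),\,m_k^2/\Lambda_k\}$, and compute
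$$x_{k+1}=\alpha_kf(x_k)+(1-\alpha_k)z_k .$$
If no trial has ever been rejected, double $m$. Increase $k$ by one and return to Step 1.

**Stopping criterion:** If a tolerance $\varepsilon$ is prescribed, return $y_k$ as soon as
$$\varrho_k:=\|Fy_k+8\nu_k\|+\|y_k-Sy_k\|\le\varepsilon .$$

Since $y_k=P_K(y_k+8\nu_k)$, we have $r(y_k)\le\varrho_k$. Thus stopping requires no further projection.

The first lemma shows that a sweep is itself a contraction, so its inner loop need not solve any subproblem accurately.

**Lemma 3.4.** *Suppose that $V=I-B$ is $(1-m^{-2})$-Lipschitz, and let $\bar x$ be the unique point of $VIP(K,B)=Fix(P_KV)$. Then a $(B,m)$-stage multiplies*
$$\|z-\bar x\|+m\|h-B\bar x\|\tag{3.2}$$
*by a factor of at most $1/64$.*

*Proof.* The pair $(\bar x,\bar x+mB\bar x)$ is fixed by a sweep. Indeed, all its $z_i$ equal $\bar x$, and $P_K(\bar x-mB\bar x)=\bar x$.

In the next computation, $z_i$, $u$ and $u^+$ denote differences from their values at this fixed pair, and $v_i$ denotes the corresponding difference of $Vz_{i-1}$. Put
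$$d_i=z_i-u,\qquad q_i=\|v_i\|^2+\|d_i\|^2,\qquad\bar q=\frac1m\sum_{i=1}^mq_i.$$
By (3.1), $v_i=z_i+d_i/m$. Since $(1+m^{-2})(1-m^{-2})^2\le1$,
$$\begin{aligned}\|z_{i-1}\|^2&\ge(1+m^{-2})\|v_i\|^2=\|z_i\|^2+\frac2m\langle z_i,d_i\rangle+\frac{q_i}{m^2}\\&=\|z_i\|^2+\frac1{2m}\big(\|2z_i-u\|^2-\|u\|^2\big)+\frac{q_i}{m^2}.\end{aligned}$$
Nonexpansiveness of $2P_K-I$ and convexity give $\|u^+\|^2\le\frac1m\sum_i\|2z_i-u\|^2$. Summing over $i$, we obtain
$$\mathcal E:=\|z_0\|^2+\tfrac12\|u\|^2\ \ge\ \mathcal E^++\bar q/m,\qquad\text{where }\mathcal E^+:=\|z_m\|^2+\tfrac12\|u^+\|^2.\tag{3.3}$$

Next, observe that
$$z_i=v_i-\tfrac1md_i,\qquad2z_i-u=v_i+(1-\tfrac1m)d_i,\qquad u=v_i-(1+\tfrac1m)d_i .$$
The squared norms of these vectors are at most $2q_i$, $2q_i$ and $5q_i$. Also $\|z_l\|\le\max\{\|z_{l-1}\|,\|u\|\}$ for each $l$, so $\|z_m\|^2\le5q_i$ for every $i$. Hence $\mathcal E^+\le6\bar q$, and (3.3) yields
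$$\Big(1+\frac1{6m}\Big)\mathcal E^+\le\mathcal E .$$

As $(1+\frac1{6m})^{6m}\ge2$, a stage divides $\sqrt{\mathcal E}$ by at least $2^8$. The quantity (3.2) equals $\|z_0\|+\|u-z_0\|$, which lies between $\sqrt{2\mathcal E/3}$ and $\sqrt{6\mathcal E}$. It is therefore multiplied by at most $3\cdot2^{-8}\le1/64$. $\square$

**Lemma 3.5.** *Let $I-2T$ be nonexpansive, $p\in VIP(K,T)$ and $D=\|a-p\|$. Then the output of Algorithm 3.2 satisfies*
$$\|Ty+\nu\|\le\frac{4D}{M^2},\qquad\|y-a\|\le\frac54D.$$

*Proof.* In every $(B,m)$-stage, $B-T-tI$ is constant for some $t\in[m^{-2},\frac13]$. Up to a constant, $I-B$ equals $(\frac12-t)I+\frac12(I-2T)$, which is $(1-t)$-Lipschitz. Thus Lemmas 2.4 and 3.4 apply. We call (3.2) the *error* of the stage.

Consider Step 1. We claim that
$$\|z-p\|+m\|h-Tp\|\le5D\tag{3.4}$$
at the start of stage $m$. For $m=2$ this holds because $T$ is nonexpansive. If (3.4) holds, then Lemma 2.4 bounds the initial error by $7D$, so the final error is at most $D/8$. By Lemma 2.4 again, the left side of (3.4) is at most $17D/8$ after the stage. Doubling $m$ at most doubles it, which proves the claim.

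Now consider the last stage of Step 1 and the stages of Step 2. For the one with parameter $m$, let $\bar x^{(m)}$ be its exact solution and $z^{(m)}$ the final value of $z$. We show that its final error is at most
$$E_m:=\frac D8\Big(\frac mM\Big)^4 .$$
This is known for $m=M$. Suppose it holds for $2m$. Lemma 2.4, with anchor $z^{(2m)}$, bounds the initial error of stage $m$ by $3E_{2m}$. The final error is then at most $3E_{2m}/64\le E_m$. The same lemma gives
$$\|\bar x^{(m)}-\bar x^{(2m)}\|\le E_{2m},\qquad\|\bar x^{(m)}-z^{(2m)}\|\le E_{2m},\qquad\|\bar x^{(M)}-a\|\le D.$$

In Step 3, the mapping $P_K(I-B)$ is nonexpansive and fixes $\bar x^{(2)}$. Hence $\|y-\bar x^{(2)}\|\le E_2$ and
$$\|By+\nu\|=\|(I-B)z-(I-B)y\|\le2E_2 .$$
It follows that $\|y-\bar x^{(m)}\|\le E_2+E_4+\dots+E_m\le2E_m$. Consequently $\|y-z^{(2m)}\|\le2E_{2m}$ and $\|y-a\|\le5D/4$. Subtracting the regularizing terms from $By$, we get
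$$\|Ty+\nu\|\le2E_2+\frac{5D}{4M^2}+\sum_{m=2,4,\dots,M/2}\frac{2E_{2m}}{m^2}\le\Big(1+\frac54+\frac43\Big)\frac D{M^2}.\qquad\square$$

**Lemma 3.6.** *Assume (C1)–(C3), and let $\theta$ be the defect of $(F,S)$. A trial of Algorithm 3.3 is accepted whenever $m=1$ or $m\theta\le2$. Moreover, for all $k$ and all $p\in\Gamma$,*
$$\|z_k-p\|^2\le\|x_k-p\|^2-\Delta_k,\qquad m_k\varrho_k\le28\sqrt{\Delta_k}.\tag{3.5}$$

*Proof.* Write $x=x_k$. If $m=1$, then $8(y-z)=Fy-Fx+y-Sy$. Hence
$$\|y-z\|^2\le\tfrac9{32}\|x-y\|^2+\tfrac1{32}\|y-Sy\|^2\le\Delta.$$

Let $m\ge2$ and $m\theta\le2$. Up to a constant,
$$I-2T=\Big(\frac12-\frac2{m^2}\Big)I+\frac14(I-F)+\frac14S .$$
Its Lipschitz constant is at most $1-2m^{-2}+\theta^2/4\le1-m^{-2}$. So $T$ is strongly monotone with modulus $1/(2m^2)$, and $VIP(K,T)$ is a single point $\hat x$.

Put $D=\|x-\hat x\|$. Lemma 3.5 gives $\|Ty+\nu\|\le D/(16m^2)$. Strong monotonicity of $T+N_K$ then gives $\|y-\hat x\|\le D/8$, so $\|x-y\|\ge7D/8$. Therefore
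$$\|y-z\|=m^2\|Ty+\nu\|\le D/16\le\|x-y\|/14,$$
and the trial is accepted.

Now take any accepted trial, and put $w=x-z=m^2(Gy+\nu)$. By (2.1), (C3) and $\nu\in N_K(y)$,
$$2\langle w,y-p\rangle\ge\tfrac{m^2}8\|y-Sy\|^2.$$
Thus
$$\|z-p\|^2=\|x-p\|^2-\|x-y\|^2+\|y-z\|^2-2\langle w,y-p\rangle\le\|x-p\|^2-2\Delta+\Delta .$$
Finally, $\|w\|\le(1+\sqrt2)\sqrt\Delta$ and $m\|y-Sy\|\le4\sqrt\Delta$. It follows that
$$m\varrho_k\le8\|w\|/m+2m\|y-Sy\|\le28\sqrt\Delta.\qquad\square$$

**Theorem 3.7.** *Assume (C1)–(C3), and let $\theta\in[0,\infty]$ be the defect of $(F,S)$. Suppose that $\|x_1-p\|\le R$ and $\|f(p)-p\|\le(1-\kappa)R$ for some $p\in\Gamma$.*

(a) *For $0<\varepsilon\le R$, Algorithm 3.3 finds $y_k\in K$ with $r(y_k)\le\varrho_k\le\varepsilon$ after at most*
$$C\Big(\frac R\varepsilon+\min\{\theta,1\}\frac{R^2}{\varepsilon^2}\Big)$$
*projections and $CR^2/\varepsilon^2$ evaluations of $F$ and $S$. Here $C$ is an absolute constant.*

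(b) *If (C4) also holds and the algorithm is not stopped, then $\{x_k\}$ and $\{y_k\}$ converge strongly to the unique point $x^*$ with $x^*=P_\Gamma f(x^*)$.*

For the constant mapping $f\equiv x_1$, the hypothesis on $R$ is simply $\operatorname{dist}(x_1,\Gamma)\le R$.

*Proof.* (a) The mapping $f$ preserves the closed ball of radius $R$ about $p$. By (3.5), every $x_k$ lies in this ball. Put $d_k=\|x_k-p\|^2$. Since $\alpha_k\le\frac12$,
$$d_{k+1}\le d_k+\alpha_kR^2-\Delta_k/2 .$$
Multiply by $\Lambda_k$ and sum. Using $\Lambda_k\alpha_k\le m_k^2$, we get
$$\frac12\sum_{k\le n}\Lambda_k\Delta_k\le\sum_{k\le n}m_k^2d_k+R^2\Lambda_n\le2R^2\Lambda_n .$$
Since $\sum_{k\le n}\Lambda_km_k^2\ge\Lambda_n^2/2$, the second inequality in (3.5) gives
$$\min_{k\le n}\varrho_k\le80R/\sqrt{\Lambda_n}.\tag{3.6}$$

Let $n$ be the first index with $\varrho_n\le\varepsilon$. It exists because $\Lambda_k\ge k$. If $n=1$, then $\Lambda_n=1$. Otherwise $\Lambda_{n-1}\le6400R^2/\varepsilon^2$ by (3.6), and $m_n\le2m_{n-1}$ gives $\Lambda_n\le5\Lambda_{n-1}$. In both cases $\Lambda_n=O(R^2/\varepsilon^2)$.

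A trial with value $m$ costs $O(m)$ projections and $O(m^2)$ evaluations. All trial values up to iteration $n$ are at most $2\sqrt{\Lambda_n}$. The values accepted before the first rejection are distinct powers of two, and so are the rejected values. These two groups cost $O(\sqrt{\Lambda_n})$ projections and $O(\Lambda_n)$ evaluations.

For any other accepted value $m_k$, the value $2m_k$ has been rejected. Lemma 3.6 gives $m_k\theta>1$, and hence $m_k\le\min\{\theta,1\}m_k^2$. These trials cost $O(\min\{\theta,1\}\Lambda_n)$ projections and $O(\Lambda_n)$ evaluations. This proves (a).

(b) If no trial is ever rejected, then $m_k^2/\Lambda_k\ge3/4$ and $\alpha_k=1/(k+1)$. Otherwise $m_k$ is eventually constant and $k\alpha_k\to1$. In both cases $\alpha_k\to0$ and $\sum\alpha_k=\infty$.

Now put $d_k=\|x_k-x^*\|^2$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, applied with $b=\alpha_k(f(x^*)-x^*)$, and (3.5) give
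$$d_{k+1}\le(1-(1-\kappa)\alpha_k)d_k+\alpha_kb_k,\qquad b_k=2\langle f(x^*)-x^*,x_{k+1}-x^*\rangle-\frac{\Delta_k}{2\alpha_k}.$$

Suppose that $b_k\ge b>0$ along a subsequence. Since $\{x_k\}$ is bounded, $\Delta_k=O(\alpha_k)\to0$ along it. Therefore $\varrho_k\to0$, $y_k-z_k\to0$ and $x_{k+1}-y_k\to0$ along it. Passing to a further subsequence, let $y_k\rightharpoonup\bar y$. By (C4) and Lemma 2.2, $\bar y\in\Gamma$. Hence
$$b\le2\langle f(x^*)-x^*,\bar y-x^*\rangle\le0,$$
a contradiction.

So $\limsup b_k\le0$, and Lemma 2.3 gives $x_k\to x^*$. Finally, $\|x_k-y_k\|^2\le2\Delta_k\le2d_k\to0$. $\square$

For the lower bounds, an *algorithm* is any rule which queries $P_K$, $F$ and $S$ at points of its choice and then outputs a point. Each choice is a measurable function of a random seed and of the earlier answers. No span condition or bound on the queries is imposed. The starting point is $0$.

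**Theorem 3.8.** *Let $H=\ell^2$ and $R>0$. Consider any algorithm which makes at most $N$ projections and at most $N_e$ evaluations, where $N_e$ is an arbitrary positive integer. In each case below there is an instance satisfying (C1)–(C4), with $K$ a finite intersection of closed half-spaces and $\operatorname{dist}(0,\Gamma)\le R$, on which the output $x$ satisfies the stated bound with probability at least $3/4$.*

(a) *$F=0$, $S$ is a fixed orthogonal projection, and*
$$r(x)\ge\frac R{4(N+1)}.$$

(b) *For $\frac1{N+1}\le\theta\le1$: $F=\theta J$ with $J$ a fixed skew linear isometry, $S$ is the projection onto a fixed hyperplane, and*
$$r(x)\ge\frac R7\sqrt{\frac\theta{N+1}}.$$

(c) *For $\frac1{N+1}\le\theta\le1$: $F=0$, $S$ is $\sqrt{1+\theta^2}$-Lipschitz with a unique fixed point, and*
$$r(x)\ge\frac R{102}\sqrt{\frac\theta{N+1}}.$$

*The defect is $0$ in (a) and at most $\theta$ in (b) and (c). In (a) and (b), the algorithm may be given $F$ and $S$ completely.*

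The proof occupies Section 5. Let $N^*(\theta,R,\varepsilon)$ be the least $N$ for which some algorithm, using at most $N$ projections and some finite evaluation budget, achieves $r(x)\le\varepsilon$ with probability at least $1/2$ on every admissible instance. Here an instance is admissible if it lies in $\ell^2$, satisfies (C1)–(C3), has defect at most $\theta$, and has $\operatorname{dist}(0,\Gamma)\le R$.

**Theorem 3.9.** *There are absolute constants $c,C>0$ such that, for all $\theta\in[0,\infty]$ and $0<\varepsilon\le R/8$,*
$$c\Big(\frac R\varepsilon+\min\{\theta,1\}\frac{R^2}{\varepsilon^2}\Big)\le N^*(\theta,R,\varepsilon)\le C\Big(\frac R\varepsilon+\min\{\theta,1\}\frac{R^2}{\varepsilon^2}\Big).$$

*Proof.* The upper bound is Theorem 3.7(a) with $f\equiv x_1=0$.

Put $N=N^*(\theta,R,\varepsilon)$ and $\theta'=\min\{\theta,1\}$. Theorem 3.8(a) gives $N+1\ge R/(4\varepsilon)\ge2$. If $(N+1)\theta'\ge1$, then Theorem 3.8(b) gives $N+1\ge\theta'R^2/(49\varepsilon^2)$. Otherwise
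$$\theta'\frac{R^2}{\varepsilon^2}\le\frac{R^2}{(N+1)\varepsilon^2}\le16(N+1).$$
Since $N\ge(N+1)/2$, the lower bound follows. $\square$

**Remark 3.10.** Estimate (3.6) also holds if $m$ is kept equal to $1$. The algorithm is then a method of Tseng type with one projection per iteration. Theorem 3.9 shows that its projection count has optimal order when $\theta\ge1$.

**Remark 3.11.** In Theorem 3.8(b), the difficulty comes from combining the two problems. The VIP alone is solved with $O(R/\varepsilon)$ projections by applying Halpern's iteration [12] to the Douglas–Rachford operator. By Theorem 3.7, the same number suffices for the problem $x\in K\cap Fix(S)$.

In Theorem 3.8(c), the mapping $S$ cannot be made public. If it were known, we could replace it by $P_{Fix(S)}$ and obtain defect zero.

## 4. Application

### 4.1. Constrained optimization problem

Let $g:H\to\mathbb R$ be convex with $L$-Lipschitz gradient. Then $I-\nabla g/L$ is nonexpansive [3], and $VIP(K,\nabla g)$ is the set of minimizers of $g$ on $K$. For a strict pseudocontraction, the normalization of Remark 2.1 therefore gives defect zero. Condition (C4) holds by the demiclosedness principle, so Theorem 3.7 yields the following result.

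**Theorem 4.1.** *Let $S$ be an $\eta$-strict pseudocontraction, and let $\Gamma=\operatorname{argmin}_Kg\cap Fix(S)$ be nonempty with $\operatorname{dist}(x_1,\Gamma)\le R$. Apply Algorithm 3.3 to $\nabla g/L$ and $I-(1-\eta)(I-S)$, with $f\equiv x_1$. Then $y_k\to P_\Gamma x_1$. For $0<\varepsilon\le R$, a point $y\in K$ with*
$$\|y-P_K(y-\nabla g(y)/L)\|+(1-\eta)\|y-Sy\|\le\varepsilon$$
*is found after $O(R/\varepsilon)$ projections and $O(R^2/\varepsilon^2)$ evaluations.*

### 4.2. Split feasibility problem

Let $K\subset H_1$ and $Q\subset H_2$ be closed convex sets in real Hilbert spaces. Let $A:H_1\to H_2$ be linear with $\|A\|\le1$, and let $S:H_1\to H_1$ be nonexpansive. Here the projections onto both sets can be saved.

**Theorem 4.2.** *Suppose that some $p\in K\cap Fix(S)$ satisfies $Ap\in Q$ and $\|x_1-p\|\le R$. For each power of two $M\ge2$, one can compute $x\in K$ with*
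$$\|x-Sx\|\le12R/M,\qquad\operatorname{dist}(Ax,Q)\le24R/M,$$
*using at most $300M$ projections onto each of $K$ and $Q$, and $O(M^2)$ applications of $S$, $A$ and $A^*$.*

*Proof.* On $H_1\times H_2$ put
$$W(x,v)=(Ax-v)/\sqrt2,\qquad S_1(x,v)=(Sx,v),\qquad S_2=I-W^*W.$$
Both $S_1$ and $S_2$ are nonexpansive and fix $\bar p=(p,Ap)$. Apply Algorithm 3.2 to the set $K\times Q$, with $T=\frac14(2I-S_1-S_2)$ and $a=(x_1,Ax_1)$. Then $D=\|a-\bar p\|\le\sqrt2R$. By Lemma 3.5, the output $y=(x,v)$ satisfies
$$\frac18\sum_{i=1}^2\|y-S_iy\|^2\le\langle Ty+\nu,y-\bar p\rangle\le\frac{4D}{M^2}\cdot\frac{9D}4\le\frac{18R^2}{M^2}.$$
It remains to note that $v\in Q$ and $\|y-S_2y\|\ge\|Ax-v\|/2$. $\square$

## 5. Worst-case examples

This section proves Theorem 3.8. Let $E_1,E_2,\dots$ be mutually orthogonal finite-dimensional subspaces of $H$. We consider families of instances indexed by tuples $\pi=(\pi_1,\dots,\pi_d)$ of distinct positive integers. Given a threshold $\omega>0$, call a point $u$ *$k$-small* if $\|P_{E_{\pi_i}}u\|\le\omega$ for all $i>k$.

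**Lemma 5.1.** *Consider an algorithm which makes $l<d$ oracle calls in a fixed order. Suppose that, for each $k\le l$, the answer to the $k$th call at any $(k-1)$-small point $u$ is given by a Borel map $O_k(u;\pi_1,\dots,\pi_k)$. Then, for some $\pi$, the output is $l$-small with probability at least $3/4$.*

*Proof.* For any random vector $u$ we have $\|P_{E_n}u\|\to0$ pointwise, and hence in probability.

Let $u_1$ be the first query. Given $u_1,\dots,u_k$ and $\pi_1,\dots,\pi_{k-1}$, choose a new integer $\pi_k$, not depending on the seed, such that
$$\mathbb P\Big(\max_{j\le k}\|P_{E_{\pi_k}}u_j\|>\omega\Big)\le\frac1{4d}.$$
Give the algorithm the answer $O_k(u_k;\pi_1,\dots,\pi_k)$, and let $u_{k+1}$ be its next point. Once the output $u_{l+1}$ is defined, choose the remaining $\pi_i$ in the same way with respect to $u_1,\dots,u_{l+1}$.

With probability at least $3/4$, every $u_k$ is $(k-1)$-small. On this event, induction on $k$ shows that the simulated run is the true run on the instance $\pi$. $\square$

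In the first two examples $F$ and $S$ do not depend on $\pi$, so only projections count as oracle calls. We may assume that exactly $N$ are made.

**Example 5.2** (proof of Theorem 3.8(a)). Let $\{a_n,b_n:n\ge1\}$ be an orthonormal basis and $E_n=\operatorname{span}\{a_n,b_n\}$. Take $F=0$, and let $S$ be the orthogonal projection onto
$$\{x:\langle x,a_n\rangle=\langle x,b_n\rangle,\ \forall\,n\}.$$
Put $d=N+1$, $\rho=R/\sqrt{2d}$ and $\omega=\rho/(4d)$. Write $s_i(x)=\langle x,a_{\pi_i}\rangle$ and $t_i(x)=\langle x,b_{\pi_i}\rangle$, and define
$$K=\{x:\ s_1\ge\rho,\quad s_{i+1}\ge t_i-2\omega\ \ (1\le i<d)\}.$$
The point with all $s_i=t_i=\rho$ and all other coordinates zero lies in $\Gamma$ and has norm $R$.

The constraints involve disjoint groups of coordinates, so $P_K$ acts separately on each group. A $(k-1)$-small point already satisfies the constraints $s_{i+1}\ge t_i-2\omega$ with $i\ge k$. Its projection is therefore determined by $\pi_1,\dots,\pi_k$, and Lemma 5.1 applies.

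Let $x$ be $N$-small, and put $y=P_Kx$ and $x'=Sx$. Then
$$s_1(y)\ge\rho,\qquad t_i(x')=s_i(x'),\qquad s_{i+1}(y)\ge t_i(y)-2\omega,\qquad s_d(x')\le\omega .$$
Follow these relations along the coordinates $s_1,t_1,\dots,t_{d-1},s_d$. The absolute differences between $y$ and $x'$ in these coordinates must add up to at least $\rho-2d\omega=\rho/2$. By the Cauchy–Schwarz inequality,
$$r(x)\ge\|y-x'\|\ge\frac{\rho}{2\sqrt{2d}}=\frac R{4(N+1)}.\qquad\square$$

**Example 5.3** (proof of Theorem 3.8(b)). Use an orthonormal basis $\{a_n,b_n:n\ge-1\}$, and keep the notation $E_n,s_i,t_i$ for positive indices. Denote the coordinates in the two extra planes by $(\xi,\xi')$ and $(\zeta,\zeta')$. Let $J$ act in every plane by $(s,t)\mapsto(t,-s)$. Take $F=\theta J$, and let $S$ be the projection onto $\{\xi=0\}$. Then $F$ is monotone and the defect is $\theta$.

Put
$$d=N+1,\qquad c=R\sqrt{\theta/(10d)},\qquad\rho=c/\sqrt\theta,\qquad\omega=\rho/d.$$
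Let $K'$ be defined by
$$\xi'=0,\quad\theta\zeta'=c,\quad\zeta\ge|\xi-c|,\quad s_1\ge\rho+(d-1)\omega,\quad s_{i+1}\ge t_i-2\omega\ \ (1\le i<d),$$
and let
$$K=K'\cap\{\zeta\ge\sqrt\theta\,(t_d-\omega)\}.$$
The last inequality creates a common solution, but it can be discovered only at the end of the chain.

*A common solution.* Let $p$ have coordinates
$$\xi=\xi'=0,\qquad\zeta=c,\qquad\zeta'=c/\theta,\qquad s_i^*=\rho+(d-i)\omega,\qquad t_i^*=s_i^*+\omega,$$
and all others zero. Then $p\in K\cap Fix(S)$. Using $t^*_{i+1}=s_i^*$ and $\theta s_d^*=c\sqrt\theta$, we find for $x\in K$ that
$$\langle Fp,x-p\rangle=\theta t_1^*(s_1-s_1^*)+\theta\sum_{i<d}s_i^*(s_{i+1}-t_i+2\omega)+c\big(\zeta-\sqrt\theta(t_d-\omega)\big)\ge0 .$$
Thus $p\in\Gamma$. Since $s_i^*,t_i^*\le2\rho$ and $d\theta\ge1$,
$$\|p\|^2\le c^2(1+\theta^{-2}+8d/\theta)\le10dc^2/\theta=R^2 .$$

*The answers.* The coordinate $t_d$ does not occur in the definition of $K'$, and $\zeta\ge0$ on $K'$. Therefore
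$$t_d(u)\le\omega\quad\Longrightarrow\quad P_{K'}u\in K\quad\Longrightarrow\quad P_Ku=P_{K'}u.\tag{5.1}$$
The set $K'$ is a product over disjoint groups of coordinates. As in Example 5.2, Lemma 5.1 applies. We use it with threshold $\omega/2$.

*The residual.* Let $x$ be $N$-small. Then $t_d(x-Fx)\le\omega$, so by (5.1) the first term of $r(x)$ equals
$$\delta:=\|x-P_{K'}(x-Fx)\|.$$
The second term equals $|\xi|$. In $\mathbb R^2$ put
$$Z=\{(\xi,\zeta):\zeta\ge|\xi-c|\},\qquad w=(\xi,\zeta),\qquad g=(\theta\xi',\theta\zeta'),\qquad g_0=(0,c).$$
The product structure gives
$$\delta^2\ge\theta^{-2}\|g-g_0\|^2+\|w-P_Z(w-g)\|^2.$$
So $v=P_Z(w-g_0)$ satisfies $\|w-v\|\le\sqrt2\,\delta$.

If $v$ is the vertex $(c,0)$, then $\|w-v\|\ge c-|\xi|$. Otherwise $w-v-g_0\in N_Z(v)$ is a multiple of $(1,-1)$ or of $(-1,-1)$, and so $\|w-v\|\ge c/\sqrt2$. In both cases
$$r(x)=\delta+|\xi|\ge\frac c2\ge\frac R7\sqrt{\frac\theta{N+1}}.\qquad\square$$

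**Example 5.4** (proof of Theorem 3.8(c)). We modify Example 5.2 so that $S$ restores the level of the chain after every $m$ links. A second, very long chain makes the fixed point unique without revealing the first one.

By inserting unused queries, we may assume that the algorithm makes $N+1$ batches of exactly $N_e$ evaluations of $S$, separated by its $N$ projections. Put $m=\lceil1/\theta\rceil$, so that $m\le2/\theta$ and $m\le N+1$. Let $d_1$ be the least multiple of $m$ with $d_1\ge N+1$; then $d_1\le2(N+1)$. Set
$$q=(N+1)N_e+1,\qquad c=R\sqrt{\frac{\theta}{160(N+1)}},\qquad\gamma=\frac1{8m},\qquad\omega=\min\Big\{\frac{c\gamma}2,\frac c{(q+1)^{3/2}},1\Big\}.$$

Take an orthonormal basis $\{a_n,b_n,e_n:n\ge1\}$ and $E_n=\operatorname{span}\{a_n,b_n,e_n\}$. Write points as $(x,w)\in H_1\oplus H_2$, where $H_2$ is the closed span of the $e_n$. The tuple $\pi$ consists of *main* indices $n_1,\dots,n_{d_1}$ and *auxiliary* indices $n'_1,\dots,n'_q$. They are listed in the order of the oracle calls: the next main index for each projection, and the next auxiliary index for each evaluation. The remaining indices come last.

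*The main chain.* Call $i$ *special* if $m$ divides $i$. Put $(\sigma_i,\tau_i)=(6mc,c)$ for special $i$, and $\sigma_i=\tau_i=c\sqrt m$ otherwise. Use the scaled coordinates
$$s_i=\langle x,a_{n_i}\rangle/\sigma_i,\qquad t_i=\langle x,b_{n_i}\rangle/\tau_i,$$
and define
$$K=\{(x,w):\ s_1\ge1,\quad s_{i+1}\ge t_i-\gamma\ \ (1\le i<d_1)\}.$$

Define $S_0:H_1\to H_1$ plane by plane. For nonspecial $i$, it projects onto the half-plane $t_i\ge s_i-\gamma$. For special $i$, it keeps $s_i$ and replaces $t_i$ by
$$\max\{t_i,\ \min\{1,\,3s_i-\tfrac12\}\}.$$
On all other planes it is the identity. Since $3\tau_i/\sigma_i\le\theta/2$ for special $i$, the mapping $S_0$ is $\sqrt{1+\theta^2/4}$-Lipschitz.

Let $p\in H_1$ have all $s_i=t_i=1$ and all other coordinates zero. Then $\|S_0x-p\|\le\|x-p\|$ for every $x$, and $\|p\|^2\le39d_1mc^2$.

*The auxiliary chain.* Put $w_j=\langle w,e_{n'_j}\rangle$ and
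$$Uw=(q+1)\omega\,e_{n'_1}+\sum_{j<q}(w_j-\omega)_+\,e_{n'_{j+1}} .$$
The mapping $U$ is nonexpansive. Its iterate $U^q$ is constant, with value $p'$ given by $p'_j=(q+2-j)\omega$. Hence $\|p'\|\le c$ and $\|w-p'\|\le q\|w-Uw\|$.

Put
$$\lambda=\sqrt{1+\theta^2}-\sqrt{1+\theta^2/4},\qquad\chi(w)=\lambda\min\{\omega,(w_q-\omega)_+\}\in[0,1].$$
Let $\Pi$ be the projection onto the unit ball of $H_1$. We take $F=0$ and
$$S(x,w)=\big(S_0x-\chi(w)\Pi(S_0x-p),\ Uw\big).$$

*The hypotheses.* For fixed $\chi\in[0,1]$, the mapping $v\mapsto v-\chi\Pi(v-p)$ is nonexpansive. It lowers the distance to $p$ by exactly $\chi\min\{1,\|v-p\|\}$. Since $\chi(\cdot)$ is $\lambda$-Lipschitz, $S$ is $\sqrt{1+\theta^2}$-Lipschitz. It fixes $(p,p')$ and does not increase distances to this point. Moreover,
$$\chi(w)\min\{1,\|S_0x-p\|\}\le\|(x,w)-S(x,w)\|.$$

Suppose that the right side tends to zero along a sequence. Then $w\to p'$, so $\chi(w)\to\lambda\omega>0$. Hence $S_0x\to p$, and then $x\to p$. It follows that $Fix(S)=\{(p,p')\}$, that $S$ is quasi-nonexpansive, and that $I-S$ is demiclosed. Also $(p,p')\in K$ and
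$$\|(p,p')\|^2\le40d_1mc^2\le R^2.$$

*The answers.* If the component of a query in $E_{n_i}$ has norm at most $\omega$, then $|s_i|,|t_i|\le\gamma/2$. The mapping $S_0$ leaves that plane unchanged. If the same bound holds for $i+1$, the constraint $s_{i+1}\ge t_i-\gamma$ is already satisfied. If $|w_i|\le\omega$ for all $j\le i\le q$, then $\chi(w)=0$ and $Uw$ involves only $n'_1,\dots,n'_j$.

Thus, at a point which is small on all indices not yet reached, a projection involves only one new main index and an evaluation involves only one new auxiliary index. Lemma 5.1 applies. For some $\pi$, with probability at least $3/4$, the output $(x,w)$ has $\chi(w)=0$ and $s_{d_1}(x)<\frac12$.

*The residual.* For such an output, put $(y,w)=P_K(x,w)$ and $x'=S_0x$. Let $i$ be the first special index with $s_i(x)<\frac12$, and let $j=i-m$. Then $s_i(x')<\frac12$. If $j>0$, then $t_j(x')\ge1$. If $j=0$, then $s_1(y)\ge1$. Between these two ends we have
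$$s_{l+1}(y)\ge t_l(y)-\gamma\quad(\max\{j,1\}\le l<i),\qquad t_l(x')\ge s_l(x')-\gamma\quad(j<l<i).$$

Consider the scaled coordinates $t_j,s_{j+1},t_{j+1},\dots,s_i$, omitting $t_j$ if $j=0$. The absolute differences between $y$ and $x'$ in these coordinates add up to at least $\frac12-2m\gamma=\frac14$. The inverse squares of their weights add up to at most
$$\frac1{c^2}+\frac{2(m-1)}{mc^2}+\frac1{36m^2c^2}\le\frac4{c^2}.$$
By the Cauchy–Schwarz inequality,
$$r(x,w)\ge\|y-x'\|\ge\frac c8\ge\frac R{102}\sqrt{\frac\theta{N+1}}.\qquad\square$$

## 6. Conclusion

For the residual (1.3), the dimension-free number of projections needed to solve the normalized problem (1.2) has order $R/\varepsilon+\min\{\theta,1\}R^2/\varepsilon^2$. Most projections can be skipped when $F$ is inverse strongly monotone and $S$ is nonexpansive or strictly pseudocontractive. Allowing all monotone Lipschitz operators, or all demimetric mappings, removes this possibility, and one projection per iteration then has optimal order. The lower bounds are worst-case statements in infinite dimension. The constants in the algorithm have not been optimized, and we make no claim about its numerical performance.
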